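# Dimension-Free Sparse Recovery with the Minimum Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Very sparse Compressed Counting [1] recovers a nonnegative $K$-sparse signal of length $N$ in one scan, by taking a minimum of ratios at each coordinate. When a fraction $\lambda/K$ of the design entries is nonzero, it uses $\frac{K}{1-e^{-\lambda}}\log(N/\delta)$ measurements for confidence $1-\delta$. We keep the estimator and the density, and construct designs with

$$M=(1+o(1))\,\frac{K}{\Phi(\lambda)}\min\Big\{\log\frac N\delta,\ 2\log\frac K\delta\Big\},\qquad \Phi(\lambda)=\sum_{n\ge1}\frac{1-e^{-n\lambda}}{n^2},$$

as $K\to\infty$. This saves a factor of at least $\pi^2/6$ at every density, and it stays bounded as $N$ grows. For $N$ polynomial in $K$ and fixed precision, the entries are bounded integers, and recovery is stable under noise and approximate sparsity.

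The dimension-free constant $2/\Phi(\lambda)$ is optimal for this estimator over all nonnegative designs, at every $\lambda$. It equals $1.62$ for $\lambda=1$, $1.33$ for $\lambda=2$, and $1.22$ when the density is unrestricted.

We also determine the cost of stability. At fixed precision, an approximation factor $\Gamma$ takes $\Theta\big(K\log(K/\delta)+K\log N/\log\log\Gamma\big)$ measurements.

## 1 Introduction

Li, Zhang and Zhang [1], building on [2], studied the recovery of a nonnegative signal $x\in\mathbb R^N$ from non-adaptive measurements

$$y_j=\sum_{i=1}^N x_i a_{ij},\qquad j=1,\dots,M,$$

by the *minimum estimator*

$$\hat x_i=\min_{j:\,a_{ij}>0}\ \frac{y_j}{a_{ij}}. \tag{1}$$

An empty minimum is $\infty$. We call any random nonnegative matrix $(a_{ij})$ a *design*, so $\hat x_i\ge x_i$ always holds. A design has *density at most* $\gamma$ if every realization has at most $\gamma NM$ nonzero entries.

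We scale signals so that $x\in[0,1]^N$. For each fixed $x$ with at most $K$ nonzero coordinates, the goal is

$$\Pr\big(\|\hat x-x\|_\infty>\epsilon\big)\le\delta, \tag{2}$$

where $\epsilon,\delta\in(0,1)$.

The design of [1] has independent maximally-skewed $\alpha$-stable entries, each kept with probability $\gamma=\lambda/K$. The main theorem there shows that, as $\alpha\to0+$, (2) holds with essentially

$$M=\frac{K}{1-e^{-\lambda}}\log\frac N\delta. \tag{3}$$

We improve both the constant and the order of (3). Throughout, write

$$\ell=\log\frac K\delta,\qquad \psi(t)=-\log(1-e^{-t}),\qquad \Phi(\lambda)=\int_0^\lambda\psi(t)\,dt=\sum_{n\ge1}\frac{1-e^{-n\lambda}}{n^2}.$$

The denominator in (3) is the first term of this series, and $\Phi(\lambda)\ge\frac{\pi^2}{6}(1-e^{-\lambda})$. The value $\lambda=\infty$ means that the density is unrestricted. Let $\sigma_K(x)$ be the sum of all but the $K$ largest coordinates of $x$.

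**Main Result 1** (Theorem 2). As $K\to\infty$, uniformly in $N\ge K$, $\epsilon$ and $\delta$, a design of density at most $\lambda/K$ achieves (2) with

$$M=(1+o(1))\,\frac{K}{\Phi(\lambda)}\min\Big\{\log\frac N\delta,\ 2\log\frac K\delta\Big\}. \tag{4}$$

If $\epsilon$ is fixed and $N\le(K/\delta)^{O(1)}$, its entries are bounded integers. In that case it also recovers any fixed $x\in[0,1]^N$ within $\epsilon+O(\sigma_K(x)/K)$, with probability at least $1-\delta$.

**Main Result 2** (Theorem 3). Let $K\to\infty$, $\delta\le1/2$ and $\log(1/\delta)=o(K)$. If $\log N/\ell\to\infty$, the least $M$ for which some design of density at most $\lambda/K$ achieves (2) is

$$M=(2+o(1))\,\frac{K}{\Phi(\lambda)}\log\frac K\delta.$$

Whenever $N/(K\ell)\to\infty$, half of this number is necessary. So (4) is also sharp if, in addition, $\log(N/K)=o(\ell)$. Between these two regimes our bounds differ by a factor of at most $2+o(1)$, and we do not determine the constant.

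**Main Result 3** (Theorem 4). For $D\ge2$, the error bound $\epsilon+\epsilon^{-D}\sigma_K(x)/K$ takes

$$M=\Theta\Big(K\log\frac K\delta+\frac{K\log N}{\log D}\Big)$$

measurements, under mild conditions on the parameters.

To our knowledge, (3) was the best bound for the estimator (1). With $0/1$ entries, (1) is the Count-Min estimator [3], and its support is the output of the COMP decoder in group testing. Near-constant column weights then give $2.08K\log N$ measurements [4]. The tie estimator of [5] is dimension-free and allows signed signals. It uses $1.551eK\log(K/\delta)\approx4.2K\log(K/\delta)$ measurements and relies on exact equality of ratios.

Decoders that solve an optimization problem or iterate need only $O(K)$ measurements [6, 7, 8]. We do not improve on those counts. All our optimality statements concern the estimator (1).

Several ingredients have precedents.

- Two tests with opposite delays locate one infected person among arbitrarily many in tropical group testing [9]. Scott and Wood [10] list colour classes both forwards and backwards to bound poset dimension. Our grouped design uses the same device.
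- Requiring each element to precede any $K$ others in some order is the problem of suitable permutations. There the number of orders grows with $N$ [11]. For the related theory of poset dimension, see [10, 12, 13, 14]. In particular, Biró et al. [13] use an Euler product similar to the product in Lemma 1.
- Lower bounds from correlation inequalities and far-apart items are known in group testing [15, 16]. That method gives half of the bound in Main Result 2. We obtain the full bound by a pairing argument.
- The lower bound in Main Result 3 is an encoding argument in the spirit of [17].

## 2 A Numerical Comparison

The table lists the leading constants. All numbers in this section come from evaluating formulas; no simulations were run.

| Density | (3): coefficient of $K\log\frac N\delta$ | (4): coefficient of $K\log\frac N\delta$ | (4): coefficient of $K\log\frac K\delta$ |
|---|---|---|---|
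| $1/K$ | 1.582 | 0.809 | 1.618 |
| $2/K$ | 1.157 | 0.665 | 1.329 |
| unrestricted | 1 | 0.608 | 1.216 |

For a finite example, take $K=100$, $\delta=0.01$ and density $2/K$. The exact bound of [1] asks for about $1860$ measurements when $N=10^5$, and about $2930$ when $N=10^9$. Theorem 1 below, with $b=50$, gives $1250$ for $N=10^5$ (take $d=25$) and $1700$ for every $N$ (take $d=17$). Like the limit $\alpha\to0+$, this example places no limit on the range of the entries.

## 3 Analysis

Fix integers $d,b\ge1$ and a base $R>1$, and write $[n]=\{1,\dots,n\}$. Each coordinate $i$ belongs to a *group* $g(i)$.

A *stage* consists of $d$ tables of $b$ measurements each. Independently for every group $g$, draw a uniform permutation $\pi_g$ of $[d]$ and independent uniform buckets $\beta_g(1),\dots,\beta_g(d)\in[b]$. Given *offsets* $f(i)\in\{0,\dots,L-1\}$, the entry of coordinate $i$ in measurement $(t,v)\in[d]\times[b]$ is

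$$a_{i,(t,v)}=\mathbf 1\{v=\beta_{g(i)}(t)\}\;R^{\,L(d-\pi_{g(i)}(t))+f(i)}. \tag{5}$$

We call $\pi_g(t)$ the *rank* of $g$ in table $t$. A smaller rank gives an entry at least $R$ times larger, whatever the offsets. Each group takes each rank exactly once, which is the source of the improved constant.

**The plain design** has $r$ independent stages. Every coordinate is its own group, and $L=1$. Thus $M=rdb$.

**The grouped design** has integer parameters $Q$ and $1\le k\le r$. The groups $g(i)$ are independent and uniform in $[Q]$. Put

$$L=\big\lceil (er/k)N^{1/k}\big\rceil.$$

Fix words $c(1),\dots,c(N)\in\{0,\dots,L-1\}^r$, any two of which agree in fewer than $k$ positions. The greedy Gilbert–Varshamov construction supplies them, since each chosen word excludes at most $\binom rkL^{r-k}\le L^r/N$ words.

There are $2r$ independent stages, indexed by $(n,\pm)$ with $n\in[r]$. Stage $(n,+)$ has offsets $c_n(i)$, and stage $(n,-)$ has offsets $L-1-c_n(i)$. Thus $M=2rdb$.

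Both designs have density $1/b$, and their entries lie in $\{0,1,R,\dots,R^{dL-1}\}$.

### 3.1 Error Probability

Let $G$ be a set of groups and $g\notin G$. We say that $G$ *blocks* $g$ in a stage if, in every table, some member of $G$ has the same bucket as $g$ and an equal or smaller rank.

**Lemma 1.** If $|G|\le K$, the probability that $G$ blocks $g$ in a given stage is at most

$$q=\prod_{u=1}^d\Big[1-\Big(1-\frac{u}{db}\Big)^K\Big]. \tag{6}$$

**Proof:** See Appendix A. $\Box$

**Lemma 2.** Let $x\in[0,1]^N$, $|S|\le K$ and $\tau\ge0$. Suppose $x_s\le\tau$ for all $s\notin S$, and $\sum_{s\notin S}x_s\le K\tau$. For $B\in(0,\infty]$, put

$$p=q+\frac dB,\qquad \mathcal E=\Big(2+K\min\Big\{1,\frac Bb\Big\}\Big)\Big(\frac1R+R^{dL-1}\tau\Big).$$

(a) For the plain design, $\Pr(\|\hat x-x\|_\infty>\mathcal E)\le Np^r$.

(b) For the grouped design with $Q=\lceil K/p^{r-k+1}\rceil$,

$$\Pr(\|\hat x-x\|_\infty>\mathcal E)\le 4^rKp^{\,r-k+1}.$$

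**Proof:** See Appendix B. $\Box$

### 3.2 Sample Complexity

Taking $r=k=1$, $B=\infty$ and $\tau=0$ in Lemma 2 gives an explicit bound for all $K$ and $N$.

**Theorem 1.** Let $x\in[0,1]^N$ be $K$-sparse and $R\ge(K+2)/\epsilon$. At density $1/b$, the probability in (2) is at most $Nq$ for the plain design with $M=db$. It is at most $4Kq$ for the grouped design with $M=2db$. $\Box$

**Remark:** For $b=K$, (6) gives $q\le d!/d^d\le e\sqrt d\,e^{-d}$. Hence $2K(\ell+O(\log(\ell+2)))$ measurements suffice for every $K\ge1$ and every $N$.

Using many short stages reduces the size of the entries and keeps the leading constant.

**Theorem 2.** Fix $\lambda\in(0,\infty]$ and $\eta\in(0,1)$. There are constants $C,K_0$ such that, for all $N\ge K\ge K_0$ and $\epsilon,\delta\in(0,1)$, some design of density at most $\lambda/K$ has the following properties.

1. The number of measurements satisfies
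$$M\le(1+\eta)\frac{K}{\Phi(\lambda)}\min\Big\{\log\frac N\delta,\ 2\log\frac K\delta\Big\}.$$
2. The entries lie in $\{0,1,R,\dots,R^{D-1}\}$, for integers $R\le C/\epsilon$ and $D\le CN^{C/\ell}$.
3. For each $x\in[0,1]^N$, with probability at least $1-\delta$,
$$0\le\hat x_i-x_i\le\epsilon+R^D\,\frac{\sigma_K(x)}K\qquad\text{for all } i.$$

**Proof:** See Appendix C. $\Box$

**Remark:** The nonzero entries are at least $1$. Arbitrary additive noise of size at most $\rho$ in each measurement therefore changes each $\hat x_i$ by at most $\rho$.

The number of levels $D$ has to grow with $N$ in this way. Suppose a matrix with $D$ distinct nonzero values recovers $\mathbf 1_S$ with error below $1$. Then $i\notin S$ exactly when $a_{ij}>\max_{s\in S}a_{sj}$ for some $j$, so these $M$ maxima determine $S$. Thus (2) implies $(D+1)^M\ge(1-\delta)\binom NK$. For $\delta\le1/2$, $N\ge4K$ and $M=O(K\ell)$, this forces $D+1\ge(N/K)^{\Omega(1/\ell)}$.

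### 3.3 Lower Bound for Binary Signals

The next theorem allows arbitrary dependence among the entries, and entries of any size.

**Theorem 3.** Fix $\lambda\in(0,\infty]$ and $\eta\in(0,1)$. There are positive constants $c,C,K_0$ for which the following holds. Let $K\ge K_0$ and $e^{-cK}\le\delta\le1-\eta$. Suppose that either

$$\kappa=1\ \text{ and }\ N\ge CK\ell,\qquad\text{or}\qquad \kappa=2\ \text{ and }\ N\ge(K/\delta)^C.$$

Then, for every design of density at most $\lambda/K$ with

$$M\le(1-\eta)\frac{\kappa K\ell}{\Phi(\lambda)},$$

some $K$-sparse $x\in\{0,1\}^N$ has $\Pr(\|\hat x-x\|_\infty\ge1)>\delta$.

**Proof:** See Appendix D. $\Box$

**Remark:** The factor $2$ has the following source. When $N$ is large, a small random part of the support has a nearly disjoint counterpart that occupies the measurements in almost the same way. In each measurement, only one of the two sets can come first. So one of them loses about half of the benefit of its measurements.

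## 4 Sample Complexity for Approximately Sparse Signals

Call a design $(\epsilon,\Gamma,\delta)$-*stable* if, for each $x\in[0,1]^N$,

$$\Pr\Big(\|\hat x-x\|_\infty>\epsilon+\Gamma\,\frac{\sigma_K(x)}K\Big)\le\delta.$$

The factor $\Gamma=R^D$ in Theorem 2 is doubly exponential in $\log N/\ell$. The next theorem shows that this is unavoidable for (1), and gives the whole tradeoff.

**Theorem 4.** There are absolute constants $c,C,K_0>0$ for which the following holds. Let $K\ge K_0$, $e^{-cK}\le\delta\le1/2$, $N\ge CK\ell$, $\epsilon\le1/9$ and $D\ge2$. The least number of measurements of an $(\epsilon,\epsilon^{-D},\delta)$-stable design is, within absolute constant factors,

$$K\log\frac K\delta+\frac{K\log N}{\log D}.$$

The upper bound is attained at density below $1/K$.

**Proof:** See Appendix E. $\Box$

## 5 Conclusion

The minimum estimator does not need the factor $\log N$ in (3). With balanced ranks and opposite orderings inside groups, $(2+o(1))K\log(K/\delta)/\Phi(\lambda)$ measurements suffice in every dimension, and no nonnegative design of the same density has a smaller dimension-free constant. Stability brings back a dependence on $N$, at the rate given by Theorem 4. It remains open whether the constant in (4) is optimal when $N$ is a fixed power of $K/\delta$.

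## Appendix A: Proof of Lemma 1

We use three facts on negative association from [18].

- The values of a uniform random permutation are negatively associated.
- A union of independent negatively associated families is negatively associated.
- If $F_1,\dots,F_d$ are nonnegative nonincreasing functions of disjoint parts of such a family, then $E\prod_tF_t\le\prod_tEF_t$.

Condition on $\pi_g$ and $\beta_g$. Let $Z_t$ be the number of $g'\in G$ with $\pi_{g'}(t)\le\pi_g(t)$. The buckets are independent, so given all the permutations, the blocking probability is $\prod_tF_t$, where $F_t=1-(1-1/b)^{Z_t}$.

Each $F_t$ is a nonnegative nonincreasing function of $(\pi_{g'}(t))_{g'\in G}$, and

$$EF_t=1-\Big(1-\frac{\pi_g(t)}{db}\Big)^{|G|}.$$

Since $\pi_g(t)$ runs through $[d]$ and $|G|\le K$, we get $E\prod_tF_t\le q$. $\Box$

## Appendix B: Proof of Lemma 2

Put $\zeta=1/R+R^{dL-1}\tau$. Give coordinate $s$ the *mass*

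$$z_s=\begin{cases}x_s/R,& s\in S,\\ R^{dL-1}x_s,& s\notin S.\end{cases}$$

The total mass is at most $K\zeta$.

Fix the assignment to groups. Call a stage *free* for $g$ if both of the following hold:

- $g(S)\setminus\{g\}$ does not block $g$;
- in every table, the other groups in the bucket of $g$ have total mass at most $K\zeta\min\{1,B/b\}$.

In a given table, that mass is at most $K\zeta$ and has mean at most $K\zeta/b$. By Lemma 1 and Markov's inequality, a stage fails to be free for $g$ with probability at most $q+d/B=p$. For fixed $g$, these events are independent across stages.

Call a stage *useful* for coordinate $i$ if it is free for $g(i)$, and $i$ has a larger offset than every $s\in S\setminus\{i\}$ in its group. In a useful stage, (5) gives a measurement $j$ with $a_{ij}>0$ and $a_{sj}/a_{ij}\le1/R$ for all $s\in S\setminus\{i\}$. For the other coordinates $s$, we have $a_{sj}/a_{ij}\le R^{dL-1}$. Therefore

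$$\hat x_i-x_i\le\sum_{s\ne i:\ g(s)=g(i)}z_s+K\zeta\min\{1,B/b\}. \tag{7}$$

It suffices to show that every coordinate has a useful stage and that the sum in (7) is at most $2\zeta$.

**(a)** In the plain design the sum is empty and every free stage is useful. A union bound gives $Np^r$.

**(b)** Put $\bar p=p^{r-k+1}$. We may assume $\bar p\le1/4$, since otherwise the bound exceeds $1$.

Two members of $S$ share a group with probability at most $\binom K2/Q$.

Next suppose $\tau>0$. Let $Y=\sum x_sx_{s'}$, summed over ordered pairs of distinct coordinates outside $S$ that share a group. Then $EY\le K^2\tau^2/Q$. If the coordinates outside $S$ in some group sum to $m>2\tau$, then $Y\ge m(m-\tau)>2\tau^2$. This has probability at most $K^2/(2Q)$, and it cannot happen if $\tau=0$.

These two events have total probability at most $(K-\frac12)\bar p$. Condition on an assignment that avoids both. Every group now has mass at most $2\zeta$.

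For a group that misses $S$, one free stage is useful for all its members. The probability that some such group has no free stage is at most

$$Qp^{2r}\le Q\bar p^{\,2}\le(K+\tfrac14)\bar p.$$

Now consider a group containing $s\in S$. A *pattern* is a set of $r-k+1$ stages $(n,\pm)$ with distinct indices $n$. There are $\binom r{k-1}2^{r-k+1}\le3^r-1$ patterns. Except with probability $(3^r-1)\bar p$, every pattern contains a stage that is free for this group.

In that case $s$ has a useful stage, since any free stage will do. For another member $i$, the words $c(i)$ and $c(s)$ differ in at least $r-k+1$ positions. At each such position, one of the two signs gives $i$ the larger offset. These stages contain a pattern, so one of them is useful for $i$.

At most $K$ groups meet $S$. The total failure probability is therefore at most $(3^r+1)K\bar p\le4^rK\bar p$. $\Box$

## Appendix C: Proof of Theorem 2

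The case $\lambda=\infty$ follows from a large finite $\lambda$ and a smaller $\eta$, so assume $\lambda<\infty$. Choose $\theta\in(0,1/4)$ with

$$\frac{(1+2\theta)^3}{1-2\theta}\le1+\eta.$$

We apply Lemma 2 with $K'=K+\lceil\theta K\rceil$ in place of $K$. For large $K$, we have $K'\le(1+2\theta)K$. Let $S$ index the $\min\{K',N\}$ largest coordinates of $x$. The hypotheses of the lemma then hold with $\tau=\sigma_K(x)/(\theta K)$.

Take $b=\lceil K'/\lambda\rceil$, so that the density is at most $\lambda/K$. Take $B=d/q$, so that $p=2q$, and write $\nu=-\log p$. For fixed $d$, as $K\to\infty$,

$$\nu\to\nu_d=\sum_{u=1}^d\psi(\lambda u/d)-\log2.$$

Since $\psi$ is decreasing and integrable, $\lambda\nu_d/d\to\Phi(\lambda)$ as $d\to\infty$. We can therefore fix $d$ so that, for all large $K$,

$$\theta\nu\ge\log4,\qquad db\le(1+2\theta)^2\frac{K\nu}{\Phi(\lambda)}. \tag{8}$$

With $d$ fixed, $\nu$ and $B$ are bounded by constants depending only on $\lambda$ and $\eta$.

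Set $R=\lceil(2+\lambda B)/(\theta\epsilon)\rceil$ and $D=dL$. Because $K'/b\le\lambda$,

$$\mathcal E\le(2+\lambda B)\Big(\frac1R+R^{D-1}\frac{\sigma_K(x)}{\theta K}\Big)\le\epsilon+R^D\frac{\sigma_K(x)}K.$$

For the plain design, take $r=\lceil\nu^{-1}\log(N/\delta)\rceil$. Then $Np^r\le\delta$ and $D=d$. For large $K$ we have $r\nu\le(1+2\theta)\log(N/\delta)$, so (8) gives

$$M=rdb\le(1+\eta)\frac{K\log(N/\delta)}{\Phi(\lambda)}.$$

For the grouped design, take

$$r=\Big\lceil\frac{\log(K'/\delta)}{(1-2\theta)\nu}\Big\rceil,\qquad k=\lceil\theta r\rceil.$$

Then $r-k+1\ge(1-\theta)r$. By (8), the failure probability is at most

$$4^rK'e^{-(1-\theta)r\nu}\le K'e^{-(1-2\theta)r\nu}\le\delta.$$

For large $K$ we have $r\nu\le\frac{1+2\theta}{1-2\theta}\ell$, so

$$M=2rdb\le(1+\eta)\frac{2K\ell}{\Phi(\lambda)}.$$

Finally, $k\ge\theta\ell/\nu$ and $r/k\le1/\theta$. Hence $D\le d\lceil(e/\theta)N^{\nu/(\theta\ell)}\rceil\le CN^{C/\ell}$.

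Use whichever design has fewer measurements. $\Box$

## Appendix D: Proof of Theorem 3

Asymptotic notation refers to $K\to\infty$. It is uniform in $N$, $\delta$ and the matrix, with constants depending on $\lambda$ and $\eta$. Put

$$\theta=\eta/20,\qquad c=\theta^2/4,\qquad k=\lfloor\theta K\rfloor,\qquad \mu=(1-2\theta)K/N.$$

We may assume $M\ge1$. Taking $C$ large ensures $M\le\theta N/2$ and $e^{-\mu}\ge1/2$ in both cases.

Let $S_0$ contain each coordinate independently with probability $1-e^{-\mu}$. If $\kappa=1$, let $S_1=\emptyset$. If $\kappa=2$, let $S_1$ be an independent uniform $k$-subset of $[N]$. The signal is $x=\mathbf 1_S$, where $S=S_0\cup S_1$. Bernstein's inequality gives

$$\Pr(|S|>K)\le e^{-\theta^2K/2}=o(\delta). \tag{9}$$

Fix a realization of the design. We show that, with probability greater than $\delta$, both $|S|\le K$ and $\|\hat x-x\|_\infty\ge1$. The law of $S$ does not depend on the matrix, so the theorem follows by averaging.

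**Step 1: weights.** In each measurement, order the coordinates by decreasing entry, breaking ties arbitrarily. Put

$$h=\lceil2\ell/\mu\rceil,\qquad m=\Big\lfloor\frac N{K\ell^2}\Big\rfloor,\qquad F=\Big\lceil\frac{Mh}{\theta N}\Big\rceil=O(\ell^2).$$

We define *heads* $H_1,\dots,H_M$ in turn. A coordinate $i$ is eligible for $H_j$ if $a_{ij}>0$ and $i$ lies in fewer than $F$ earlier heads. Let $H_j$ consist of the first $h$ eligible coordinates, or all of them if there are fewer.

For $i\in H_j$, let $P_{ij}$ be the set of members of $H_j$ that precede $i$. Define

$$w_{ij}=\psi\big(\mu(|P_{ij}|-m)\big)\quad\text{if } i\in H_j\text{ and }|P_{ij}|>m,$$

and $w_{ij}=0$ otherwise.

Since $\psi$ is decreasing, $\sum_iw_{ij}\le\Phi(\mu|H_j|)/\mu$. The average of $|H_j|$ is at most $\lambda N/K$, and $\Phi$ is increasing and concave. Hence

$$\frac1N\sum_{i,j}w_{ij}\le\frac{M\Phi(\lambda)}{\mu N}\le\frac{1-\eta}{1-2\theta}\,\kappa\ell\le(1-\eta+2\theta)\kappa\ell. \tag{10}$$

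Call $i$ *bad* if any of the following holds:

- $i$ lies in $F$ heads;
- $i\in H_j$ and $|P_{ij}|\le m$ for some $j$;
- $\sum_jw_{ij}>2\ell/\theta$.

The first condition holds for at most $Mh/F\le\theta N$ coordinates, and the second for at most $M(m+1)\le\theta N$. By (10), the third holds for at most $\theta N$. Reset all weights of bad coordinates to zero, leaving the heads unchanged. The bound (10) still holds.

**Step 2: typical sets.** Let $V_i$ be the union of $\{i\}$ and the heads containing $i$. Then $|V_i|\le Fh$, and $s\in V_i$ if and only if $i\in V_s$. Consequently $\sum_{i\ne i'}|V_i\cap V_{i'}|\le N(Fh)^2$.

For a $k$-set $U$, write $v_j(U)=\sum_{i\in U}w_{ij}$. Call $U$ *typical* if it has at most $4\theta k$ bad members and

$$\sum_jv_j(U)\le(1-\eta+3\theta)\kappa k\ell,\qquad \sum_{\substack{i,i'\in U\\ i\ne i'}}|V_i\cap V_{i'}|\le\frac{\ell k^2(Fh)^2}N. \tag{11}$$

A uniform $k$-set is typical with probability $1-o(1)$. The bounds on the number of bad members and on the total weight follow from Chebyshev's inequality for sampling without replacement, because each coordinate has total weight at most $2\ell/\theta$. The overlap bound fails with probability at most $1/\ell$, by Markov's inequality.

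**Step 3: pairing.** For a set $T$, define the *residual weight*

$$W_i(T)=\sum_{j:\ i\in H_j,\ P_{ij}\cap T=\emptyset}w_{ij}.$$

A *partner* of $T$ is a typical set $U$ with

$$|U\cap T|<\theta k,\qquad \sum_{i\in U\setminus T}W_i(T)\le(1-\eta+4\theta)k\ell. \tag{12}$$

We claim that $S_1$ has a partner with probability $1-o(1)$. For $\kappa=1$, any typical set is a partner.

For $\kappa=2$, put $\rho=\theta k\ell/M$. Give each typical $U$ the *signature* $(\lfloor v_j(U)/\rho\rfloor)_{j\le M}$. Its entries are nonnegative integers with sum at most $2M/\theta$. So there are at most $2^{3M/\theta}$ signatures.

Let $T$ and $U$ be typical sets with the same signature, and consider

$$\sum_{i\in U\setminus T}W_i(T)+\sum_{i\in T\setminus U}W_i(U). \tag{13}$$

If the first member of $T\cup U$ in $H_j$ lies in $T$, measurement $j$ contributes nothing to the first sum. If it lies in $U$, measurement $j$ contributes nothing to the second. If there is no such member, it contributes nothing to either. Its contribution is thus at most

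$$\max\{v_j(U),v_j(T)\}\le v_j(U)+\rho.$$

By (11), the quantity (13) is at most $2(1-\eta+4\theta)k\ell$. So if $|T\cap U|<\theta k$, one of the two sets is a partner of the other.

It follows that any two typical sets without partners, and with the same signature, share at least $\theta k$ coordinates. Fix one such set for each signature that has one. A uniform $k$-set shares at least $\theta k$ coordinates with a given $k$-set with probability at most $2^k(k/N)^{\theta k}$. The probability that $S_1$ is typical and has no partner is therefore at most

$$2^{3M/\theta+k}(k/N)^{\theta k}\le\exp\big(3M/\theta+k-\theta k(C-1)\ell\big).$$

Since $M=O(K\ell)$, this is $o(1)$ when $C$ is large. The claim follows.

**Step 4: independent targets.** Condition on a set $S_1$ with a partner $U$. By (12), the number of $i\in U\setminus S_1$ with $W_i(S_1)>(1-\eta/2)\ell$ is at most

$$\frac{1-\eta+4\theta}{1-\eta/2}\,k\le(1-\eta/2+4\theta)k.$$

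Remove from $U$ these coordinates, the bad ones, and those in $S_1$. The remaining set $U'$ has at least $(\eta/2-9\theta)k=\theta k$ members.

Let $n=\lceil K/\ell^{10}\rceil$, which is at most $|U'|$ for large $K$. Average over the $n$-subsets of $U'$, using (11) and $Fh=O(\ell^3N/K)$. This gives an $n$-set $I\subseteq U'$ with

$$\sum_{\substack{i,i'\in I\\ i\ne i'}}|V_i\cap V_{i'}|=O\Big(n(n-1)\frac{\ell^7N}{K^2}\Big)=O\Big(\frac{nN}{K\ell^3}\Big)\le\frac{n(m+1)}2.$$

Put $V_i^\circ=V_i\setminus\bigcup_{i'\in I\setminus\{i\}}V_{i'}$. At least $n/2$ members $i$ of $I$ satisfy $|V_i\setminus V_i^\circ|\le m$. Call them *targets*.

For a target $i$, let $E_i$ be the event that both of the following hold:

- $i\notin S_0$;
- $S_0$ meets $P_{ij}\cap V_i^\circ$ for every $j$ with $i\in H_j$ and $P_{ij}\cap S_1=\emptyset$.

Each of these sets omits $i$ and has at least $|P_{ij}|-m$ members. So $S_0$ meets it with probability at least $e^{-w_{ij}}$. Harris's inequality [19] states that increasing events are positively correlated under a product measure. It gives

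$$\Pr(E_i)\ge e^{-\mu}e^{-W_i(S_1)}\ge\tfrac12e^{-(1-\eta/2)\ell}.$$

The events $E_i$ depend on the pairwise disjoint sets $\{i\}\cup V_i^\circ$, so they are independent. As $Ke^{-\ell}=\delta$, at least one of them occurs with probability at least $1-e^{-\omega\delta}$, where

$$\omega=\frac{e^{\eta\ell/2}}{4\ell^{10}}\to\infty.$$

**Step 5: failure of the estimator.** The set $S_0$ meets every head of size $h$, except with probability $Me^{-2\ell}=o(\delta)$. Suppose that it does, and that $E_i$ occurs. Then $x_i=0$.

Consider any $j$ with $a_{ij}>0$. If $i\in H_j$, then $S$ meets $P_{ij}$. If $i\notin H_j$, then $i$ was eligible for $H_j$, because $i$ is not bad. In that case $H_j$ has size $h$ and all its members precede $i$. In both cases some $s\in S$ has $a_{sj}\ge a_{ij}$. Therefore $\hat x_i\ge1$.

Together with (9), this gives

$$\Pr\big(|S|\le K,\ \|\hat x-x\|_\infty\ge1\big)\ge(1-o(1))(1-e^{-\omega\delta})-o(\delta).$$

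The function $(1-e^{-\omega\delta})/\delta$ decreases in $\delta$, and $\delta\le1-\eta$. The right side is thus at least $\big(\frac1{1-\eta}-o(1)\big)\delta$, which exceeds $\delta$ for large $K$. $\Box$

## Appendix E: Proof of Theorem 4

**Upper bound.** Apply Lemma 2 with $2K$ in place of $K$. Let $S$ index the $2K$ largest coordinates, and take

$$\tau=\sigma_K(x)/K,\qquad d=1,\qquad b=128K,\qquad B=64,\qquad R=3/\epsilon.$$

Then $p\le1/32$ and $R\le\epsilon^{-3/2}$, so

$$\mathcal E=\epsilon+3R^{L-1}\tau\le\epsilon+\epsilon^{-3L/2}\tau.$$

It suffices to arrange $L\le2D/3$ with failure probability at most $\delta$.

If $D<81$, use the plain design with $r=\lceil\log(N/\delta)\rceil$. It has $L=1$ and $M=O(K\log(N/\delta))$, which is of the required order.

If $D\ge81$, use the grouped design with

$$k=\Big\lceil\max\Big\{\log_2\frac{2K}\delta,\ \frac{2\log N}{\log D}\Big\}\Big\rceil,\qquad r=2k.$$

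Then $L\le\lceil2e\sqrt D\rceil\le2D/3$. The failure probability is at most $16^k\cdot2K\cdot32^{-k}\le\delta$, and $M=512kK$.

**Lower bound.** Theorem 3, with $\kappa=1$, $\lambda=\infty$ and $\eta=1/2$, gives $M=\Omega(K\ell)$. Since $\log N\le\log(N/K)+\ell$, it remains to show that $M\log D=\Omega(K\log(N/K))$.

Let $S$ be a uniform $K$-set, and put

$$\xi=\epsilon^{D+1}K/N,\qquad x=\xi\mathbf 1+(1-\xi)\mathbf 1_S.$$

Then $\epsilon^{-D}\sigma_K(x)/K\le\epsilon$. By averaging, some realization of the design has $\|\hat x-x\|_\infty\le2\epsilon$ for at least half of the sets $S$. Fix this realization, discard its all-zero measurements, and call these sets *successful*.

Write $\beta=\epsilon^{-1/2}$. For a successful $S$, we have $\hat x_i\ge1$ on $S$, and $\hat x_i\le3\epsilon\le1/\beta$ off $S$.

Let $A_j=\sum_ia_{ij}$, and define the nonnegative integers

$$u_j=\Big\lfloor\log_\beta\frac{y_j}{\xi A_j}\Big\rfloor.$$

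The number $\xi A_j\beta^{u_j}$ lies in $(y_j/\beta,\,y_j]$. Apply (1) to these numbers in place of the $y_j$. For a successful $S$, the resulting estimate exceeds $1/\beta$ exactly on $S$. So distinct successful sets have distinct vectors $(u_j)$.

On the other hand,

$$E\,\frac{y_j}{\xi A_j}\le1+\frac K{N\xi}=1+\epsilon^{-D-1}\le\beta^{4D}.$$

Jensen's inequality gives $Eu_j\le4D$. By Markov's inequality, $\sum_ju_j\le16DM$ with probability at least $3/4$. At least a quarter of all $K$-sets are therefore successful and satisfy this bound. Counting the possible vectors gives

$$\frac14\binom NK\le\binom{M+\lfloor16DM\rfloor}M\le(47D)^M.$$

Since $\binom NK\ge(N/K)^K$ and $D\ge2$, the lower bound follows. $\Box$
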